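# The Price of Passivity in Frequency-Limited Identification of Port-Hamiltonian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a passive system with $m$ ports, normalized to have gain at most one on a frequency band, is fitted uniformly on that band to accuracy $\varepsilon$ by a rational model of order $n$ that need not be passive. We determine how many states a port-Hamiltonian model needs to match this accuracy up to a constant factor. For a band consisting of a fixed number of intervals, we construct a strictly passive model with error $150\varepsilon$ and order $O(m^2n\log\frac1\varepsilon\log\log\frac1\varepsilon)$. For a low-pass band, fixed $m$ and small $\varepsilon$, this order is optimal for every $n$, whatever constant replaces $150$. If accuracy is not required in a guard band of relative width $\delta$, then error $6\varepsilon$ is reached with only $O(m\log\frac n\varepsilon\log\frac1\delta)$ additional states. Both models are computed from the fit, without access to the system, by means of one semidefinite feasibility problem.

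## 1. Introduction

We consider the problem of describing a passive system, known only on a band of frequencies, by a real state-space model
$$\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t)$$
with $m$ inputs and $m$ outputs. The model is in *normalized port-Hamiltonian form* if the symmetric part of $\left[\begin{smallmatrix}-A&-B\\ C&D\end{smallmatrix}\right]$ is positive semi-definite.

We write $\mathbb C_+$ for the open right half-plane, $\operatorname{He}X:=(X+X^{\mathsf H})/2$, $X^*(s):=X(-s)^{\mathsf T}$, and $\deg X$ for the McMillan degree. A *band* is a set $\Omega=-\Omega\subset\mathbb R$ that is a union of $q$ disjoint compact intervals of positive length, called its *components*. The essential supremum of the spectral norm of $X(i\omega)$ over $\Omega$ is denoted by $\|X\|_\Omega$, and over $\mathbb R$ by $\|X\|_\infty$. In estimates, $c$ and $C$ are positive absolute constants, and $C_q$ depends only on $q$.

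Our standing assumption is that $Z$ is passive, not necessarily rational, and that $H$ is a proper real rational function with
$$\|Z\|_\Omega\le1,\qquad \|Z-H\|_\Omega\le\varepsilon\le\tfrac1{25},\qquad \deg H\le n, \tag{1}$$
where $n\ge1$. The fit $H$ may be unstable. We put $L:=\log(1/\varepsilon)$.

Benner, Goyal and Van Dooren [1] proposed to obtain a frequency-limited port-Hamiltonian model in two steps. They compute $H$ by the Loewner method [2] and then interpolate it at its spectral zeros. The second step puts $H$ in port-Hamiltonian form, provided that $H$ is strictly passive. But (1) does not make $H$ passive, or even nearly passive, outside the band. This raises the question of how many states a passive model of comparable accuracy must have.

The repair of non-passive fits has been studied extensively, see e.g. [3, 4, 5, 6], and difficulties caused by off-band poles are discussed in [7]. These methods mostly keep the order fixed. Knockaert [8] lets the order grow, but measures nearness on the whole axis. For a band, there are density theorems for passive approximants [9], and sum rules that bound the error from below regardless of the order [10, 11, 12]. We are not aware of an earlier bound on the passive order in terms of $n$ and $\varepsilon$. We show that, for $\Omega=[-1,1]$, fixed $m$, small $\varepsilon$ and any fixed error factor of at least $150$, the worst-case order lies between two constant multiples of $nL\log L$. We also show that a guard band turns this multiplicative price into an additive one.

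The paper is organized as follows. Section 2 collects the facts that we need about passive systems and Hankel operators. In Section 3, we join two passive systems along a rational filter by interpolating at the poles of the filter. Section 4 applies this to identification with a guard band. In Section 5, we remove the guard band by showing that a good fit can violate passivity substantially only on a few frequency scales. Section 6 gives analytical examples that prove the lower bounds, and Section 7 concludes.

## 2. Passive Systems and Hankel Operators

Let $\mathcal H_2$ and $\mathcal H_\infty$ be the Hardy spaces of $\mathbb C_+$. A function is *real* if $X(\bar s)=\overline{X(s)}$. By *the axis* we mean the imaginary axis together with $\infty$. Statements about boundary values of non-rational functions hold almost everywhere.

**Definition 2.1.** A real $m\times m$ function $Z$ is *passive* if it is analytic and satisfies $\operatorname{He}Z\succeq0$ in $\mathbb C_+$. A real rational $Z$ is *strictly passive* if $Z\in\mathcal H_\infty$ and $\operatorname{He}Z\succ0$ on the axis.

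Every strictly passive function has a minimal realization in normalized port-Hamiltonian form [1, Section 3]. It therefore suffices to construct strictly passive functions of small degree.

The degree is subadditive under sums, products and feedback connections. It is invariant under inversion, and it does not increase when we pass to a submatrix or a determinant. Multiplying an $m\times m$ function by a scalar function of degree $k$ adds at most $mk$ to its degree.

Let $\Pi$ be the orthogonal projection of $\mathcal L_2$ onto $\mathcal H_2$. The Hankel operator of $X\in\mathcal L_\infty$ is $\Gamma(X):=(I-\Pi)X\Pi$. It vanishes for $X\in\mathcal H_\infty$, and $\|\Gamma(X)\|\le\|X\|_\infty$. We use the rational form of Nehari's theorem and the error bound for balanced truncation, both of which can be found in [13].

**Theorem 2.1.** *Let $X\in\mathcal L_\infty$ be a square real rational function.*

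(a) *There is a real rational $Y\in\mathcal H_\infty$ with $\deg Y\le\deg X$ and $\|X-Y\|_\infty=\|\Gamma(X)\|$.*

(b) *Let $X\in\mathcal H_\infty$, and delete from a minimal balanced realization all states whose Hankel singular values do not exceed a given threshold. The result lies in $\mathcal H_\infty$, and its distance from $X$ is at most twice the sum of the distinct deleted values.*

We call $Y$ in (a) a *Nehari approximant* of $X$. For $M>0$, let
$$\mathcal S_M:=\{G\in\mathcal H_\infty\ \text{real}:\ \|G-\tfrac M2I_m\|_\infty\le\tfrac M2\}.$$
The norm condition is equivalent to $G^{\mathsf H}G\preceq M\operatorname{He}G$ on the axis. All members of $\mathcal S_M$ are passive and bounded by $M$.

Since $Z$ and $H$ may be unbounded outside the band, we replace them by
$$Z_M:=Z(I_m+Z/M)^{-1},\qquad H_M:=H(I_m+H^*H/M^2)^{-1}.$$

**Lemma 2.1.** *Assume (1) and let $M\ge\varepsilon^{-2}$. Then $Z_M\in\mathcal S_M$, $\|H_M\|_\infty\le M/2$, $\deg H_M\le2n$, and*
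$$\|Z-Z_M\|_\Omega\le M^{-1},\qquad \|H-H_M\|_\Omega\le8M^{-2},\qquad \|Z_M-H_M\|_\Omega\le1.05\,\varepsilon .$$

*Proof.* The function $2Z_M/M-I_m$ is the Cayley transform of $Z/M$, and hence contractive. Moreover, $Z-Z_M=Z^2(I_m+Z/M)^{-1}/M$, where the inverse has norm at most one.

The function $H_M$ is a feedback connection of $H$ and $H^*/M^2$. On the axis, it arises from $H$ by replacing each singular value $\sigma$ by $\sigma/(1+\sigma^2/M^2)$. This number is at most $M/2$ and differs from $\sigma$ by at most $\sigma^3/M^2$. Since $\|H\|_\Omega\le2$, the claims follow. ∎

## 3. Splicing of Passive Systems along a Rational Filter

In this section, we give the construction on which both upper bounds rest. Rational cut-off functions are a classical tool in approximation theory [14, 15], and Nehari's theorem was used for approximation on a band in [16]. What we add is an interpolation condition under which the cut-off preserves passivity.

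**Definition 3.1.** A *filter of order $k$* is an even real rational scalar function $\varphi$ of degree at most $2k$ with $0\le\varphi\le1$ on the axis.

With an interval $J=[\alpha,\beta]$ we associate the coordinates
$$y_J(s):=\frac{s-i\alpha}{s-i\beta},\qquad \zeta_J(s):=\log y_J(s).$$
They map $\mathbb C_+$ onto the upper half-plane and onto the strip $0<\operatorname{Im}\zeta<\pi$, respectively. Frequencies inside $J$ correspond to $y<0$, that is, to $\operatorname{Im}\zeta=\pi$. Frequencies outside $J$ correspond to $y>0$, that is, to real values $\zeta=t$. We have
$$\zeta_{-J}(\bar s)=-\overline{\zeta_J(s)}. \tag{2}$$
A *cell of $J$* is a set of frequencies outside $J$ of the form $\{j\le t\le j+1\}$ with $j\in\mathbb Z$. The cells shrink geometrically towards the endpoints of $J$.

**Lemma 3.1.** *For each component $J$ of a band, let $\mathcal A_J$ be a union of at most $r$ cells of $J$, with $\mathcal A_{-J}=-\mathcal A_J$. For $0<\eta<1$, there is a filter $\varphi$ of order $qr\lceil\log_4(q/\eta)\rceil$ such that $\varphi\ge1-\eta$ on the band and $\varphi\le\eta$ on $\bigcap_J\mathcal A_J$.*

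*Proof.* Let $\ell:=\lceil\log_4(q/\eta)\rceil$. With $j$ running over the cells in $\mathcal A_J$, put
$$g_J:=\prod_j\left(\frac{y_J-e^{j+1/2}}{y_J+e^{j+1/2}}\right)^{\ell},\qquad \varphi_J:=\frac{g_J^2}{g_J^2+4^{-\ell}},\qquad \varphi:=1-\prod_J(1-\varphi_J).$$
Each quotient in $g_J$ is real on the axis. Its modulus is at least $1$ on $J$, at most $1$ outside $J$, and at most $\tanh\frac14<\frac14$ on its own cell. Hence $\varphi_J\ge1-4^{-\ell}$ on $J$ and $\varphi_J\le4^{-\ell}$ on $\mathcal A_J$. The bounds now follow from $\max_J\varphi_J\le\varphi\le\sum_J\varphi_J$.

The function $\varphi$ has degree at most $2qr\ell$ and is real-valued on the axis. By (2) it is even, and therefore it has real coefficients. ∎

Let $\varphi$ be a filter of order $k$. Let $d$ be the real monic polynomial whose zeros, with multiplicity, are the poles of $\varphi$ in $\mathbb C_+$, and put $\theta(s):=d(s)/d(-s)$. Then $\deg\theta\le k$, $|\theta|=1$ on the axis, and $\varphi\theta\in\mathcal H_\infty$.

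If $G,Q\in\mathcal S_M$ agree at the zeros of $d$, then $\varphi G+(1-\varphi)Q$ has no poles in $\mathbb C_+$. On the axis it is a convex combination of $G$ and $Q$, so it is passive. In this way we can replace $G$ in the stop band by an interpolant of low degree.

In our applications $G$ is unknown, and we only have a rational approximation $F$ of $\varphi G$. We therefore treat the interpolation values as unknowns. We look for a real $m\times m$ polynomial $N$, with entries of degree less than $\deg d$, such that
$$\big\|\Gamma(N/d)\big\|\le1,\qquad \Big\|\Gamma\Big(F+\tfrac M2(1-\varphi)\big(I_m+\theta N/d\big)\Big)\Big\|\le\gamma. \tag{3}$$
Both symbols are affine in $N$ and have fixed denominators. Their Hankel operators thus reduce to matrices of fixed size, and (3) is a pair of linear matrix inequalities. Algorithm 1 turns a solution into a model.

---

**Algorithm 1.** Passive splicing.

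**Input:** a real rational $F\in\mathcal L_\infty$, a filter $\varphi$, and numbers $M,\gamma>0$.

1. Find $N$ satisfying (3).
2. Compute a Nehari approximant $Y_1$ of $N/d$, and put $Q:=\frac M2\big(I_m+\theta(N/d-Y_1)\big)$.
3. Compute a Nehari approximant $Y_2$ of $X:=F+(1-\varphi)Q$.

**Output:** $\widehat Z:=Y_2+3\gamma I_m$.

---

**Theorem 3.1.** *Let $\varphi$ have order $k$, and suppose that $\|\varphi G-F\|_\infty\le\gamma$ for some $G\in\mathcal S_M$. Then (3) is feasible. For every solution, the output of Algorithm 1 is strictly passive and satisfies*
$$\deg\widehat Z\le\deg F+5mk,\qquad \|\widehat Z(i\omega)-G(i\omega)\|\le5\gamma+M\big(1-\varphi(i\omega)\big).$$

*Proof.* Let $N$ be the Hermite interpolation polynomial of $d(-s)(2G(s)/M-I_m)$ at the zeros of $d$. It is real, and
$$\theta^{-1}(2G/M-I_m)=N/d+V\quad\text{with } V\in\mathcal H_\infty .$$
The left-hand side is contractive on the axis, which gives the first inequality in (3). The second symbol in (3) equals
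$$(F-\varphi G)+G-\tfrac M2(1-\varphi)\theta V .$$
Its last two terms lie in $\mathcal H_\infty$, which gives the second inequality.

Now let $N$ be any solution. Since $\theta N/d\in\mathcal H_\infty$ and $\|N/d-Y_1\|_\infty\le1$, we have $Q\in\mathcal S_M$. Also $\deg Q\le3mk$, so $\deg X\le\deg F+5mk$.

The function $X$ differs from the second symbol in (3) by $\frac M2(1-\varphi)\theta Y_1\in\mathcal H_\infty$. Hence $\|X-Y_2\|_\infty\le\gamma$. On the axis, $X$ is within $\gamma$ of $\varphi G+(1-\varphi)Q$, whose Hermitian part is positive semi-definite. Thus $\operatorname{He}\widehat Z\succeq\gamma I_m$, and $\widehat Z$ is strictly passive.

Finally, $\|\widehat Z-X\|_\infty\le4\gamma$ and
$$X-G=(F-\varphi G)+(1-\varphi)(Q-G),$$
where $\|Q-G\|_\infty\le M$. ∎

## 4. Identification with a Guard Band

For $0<\delta\le\frac12$, let $\Omega_\delta$ be the band obtained by shrinking each component of $\Omega$ about its midpoint by the factor $1-\delta$. If accuracy is needed only on $\Omega_\delta$, the filter can make its transition in $\Omega\setminus\Omega_\delta$, where the fit is still valid.

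The choice $F=\varphi H_M$ would count the states of $H$ twice. We avoid this by using the rank of the Loewner kernel of $H$.

**Lemma 4.1.** *Assume (1), and let $M\ge\varepsilon^{-2}$. Let $\varphi$ be a filter of order $k$ with $\varphi\le M^{-4}$ outside $\Omega$. Then there is a real rational $F$ with*
$$\deg F\le n+2mk,\qquad \|F-\varphi H_M\|_\infty\le48\,nM^{-2}.$$

*Proof.* For $X\in\mathcal L_\infty$, consider the commutator
$$\mathbb L(X):=\Pi X-X\Pi=\Pi X(I-\Pi)-(I-\Pi)X\Pi .$$
It satisfies $\|\mathbb L(X)\|\le\|X\|_\infty$. For rational $X$, its rank is $\deg X$, and its non-zero singular values are the Hankel singular values of the stable and antistable parts of $X$ taken together.

Let $\chi$ be the indicator function of $\Omega$. Factor $\varphi=|a|^2$ on the axis, with $a\in\mathcal H_\infty$ rational of degree at most $k$. Put $a_\Omega:=\chi a$ and $H_\Omega:=\chi H$. The product rule for commutators gives
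$$\mathbb L(\varphi H_\Omega)=\mathbb L(\bar a_\Omega)H_\Omega a_\Omega+\bar a_\Omega\,\mathbb L(H_\Omega)\,a_\Omega+\bar a_\Omega H_\Omega\,\mathbb L(a_\Omega). \tag{4}$$

Let $\{A,B,C,D\}$ be a minimal realization of $H$. Up to a constant factor, $\chi\mathbb L(H_\Omega)\chi$ is the integral operator on $\Omega$ with kernel
$$\frac{H(i\omega)-H(i\omega')}{i\omega-i\omega'}=-C(i\omega I-A)^{-1}(i\omega' I-A)^{-1}B .$$
So the middle term of (4) has rank at most $n$.

In the two outer terms, replace $\mathbb L(\bar a_\Omega)$ and $\mathbb L(a_\Omega)$ by $\mathbb L(\bar a)$ and $\mathbb L(a)$. On vector-valued functions, each of these has rank at most $mk$. Since $\|a-a_\Omega\|_\infty\le M^{-2}$ and $\|H_\Omega\|_\infty\le2$, the total change has norm at most $4M^{-2}$. Moreover, $\|\varphi H_M-\varphi H_\Omega\|_\infty\le8M^{-2}$ by Lemma 2.1. Therefore, the singular value of $\mathbb L(\varphi H_M)$ with index $n+2mk+1$ is at most $12M^{-2}$.

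Use this singular value as the threshold in Theorem 2.1(b), both for the stable part of $\varphi H_M$ and, after the substitution $s\mapsto-s$, for its antistable part. At most $n+2mk$ states remain. As $\deg(\varphi H_M)\le2n+2mk$, at most $n$ distinct values are deleted from each part. The total error is thus at most $4n\cdot12M^{-2}$. ∎

**Theorem 4.1.** *Assume (1), and let $0<\delta\le\frac12$. Then there is a strictly passive $\widehat Z$ with*
$$\|Z-\widehat Z\|_{\Omega_\delta}\le6\varepsilon,\qquad \deg\widehat Z\le n+C_q\,m\log\frac n\varepsilon\,\log\frac1\delta .$$
*Its construction does not use $Z$.*

*Proof.* Put $M:=n\varepsilon^{-2}$. Let $J$ be a component of $\Omega_\delta$. In the coordinate $\zeta_J$, the frequencies outside the enclosing component of $\Omega$ are those with $|t|<\log\frac{2-\delta}\delta$. They are covered by at most $C\log(1/\delta)$ cells. Lemma 3.1 therefore gives a filter of order $k\le C_q\log(n/\varepsilon)\log(1/\delta)$ with $\varphi\ge1-M^{-4}$ on $\Omega_\delta$ and $\varphi\le M^{-4}$ outside $\Omega$.

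With $F$ from Lemma 4.1, we obtain
$$\|\varphi Z_M-F\|_\infty\le\max\{1.05\varepsilon,\,2M^{-3}\}+48\varepsilon^4\le1.1\varepsilon .$$
Apply Theorem 3.1 with $G=Z_M$ and $\gamma=1.1\varepsilon$. The output has degree at most $n+7mk$. Its distance from $Z$ on $\Omega_\delta$ is at most $5.5\varepsilon+M^{-3}+M^{-1}\le6\varepsilon$. ∎

## 5. Identification on the Whole Band

Without a guard band, the filter has no room for its transition. We create room by replacing $Z$ with another passive function, one that stays close to $H_M$ at all frequencies except those in a few cells.

Throughout this section, we assume (1) and put $M:=\varepsilon^{-2}$ and $E:=Z_M-H_M$. Thus
$$\|E\|_\Omega\le1.05\varepsilon,\qquad \|E\|_\infty\le2M. \tag{5}$$

### 5.1. Location of the passivity violations

Consider the shifted spectral density
$$W:=\tfrac12(H_M+H_M^*)+20\varepsilon I_m .$$
It has degree at most $4n$, and it is positive definite on $\Omega$ by (5). Its leading $j\times j$ blocks $W_j$ are therefore invertible as rational matrices.

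Let $v_j$ be the last column of $W_j^{-1}$, padded with zeros to length $m$, and put
$$P_j:=v_j(v_j^*v_j)^{-1}v_j^*,\qquad j=1,\dots,m .$$
Then $\deg P_j\le16n$. On the axis, $P_j$ is an orthogonal projector of rank one, so it has no poles there. With $\det W_0:=1$, we have
$$v_j^*Wv_j=\det W_{j-1}/\det W_j. \tag{6}$$

Let $\mathcal P$ be the list consisting of

- the point $s=1$, so that the list is not empty;
- the poles in $\mathbb C_+$ of each of $H_M,P_1,\dots,P_m$, repeated according to their orders;
- the zeros on the axis of $\det W_1,\dots,\det W_m$.

This list is self-conjugate, has at most $23mn$ entries, and contains no point of $i\Omega$.

Fix a component $J$ of $\Omega$ and work in the coordinate $\zeta=\zeta_J$. For $p\in\mathcal P$, write $\zeta(p)=\tau_p+i\vartheta_p$ with $0\le\vartheta_p<\pi$, and define
$$b_{J,p}(\zeta):=\frac{\cosh\frac{\zeta-\tau_p}2-\cos\frac{\vartheta_p}2}{\cosh\frac{\zeta-\tau_p}2+\cos\frac{\vartheta_p}2},\qquad b_J:=\prod_{p\in\mathcal P}b_{J,p},\qquad u_J:=\sum_{p\in\mathcal P}(1-b_{J,p}).$$
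The factor $b_{J,p}$ vanishes at $p$. The hyperbolic cosine has positive real part in the strip, so $|b_{J,p}|<1$ there. For real $t$ we have $0\le b_{J,p}(t)<1$ and
$$1-b_{J,p}(t)=\frac{2\cos\frac{\vartheta_p}2}{\cosh\frac{t-\tau_p}2+\cos\frac{\vartheta_p}2}\le4e^{-|t-\tau_p|/2}. \tag{7}$$
It follows that, for real $t$ and $t'$,
$$1-u_J(t)\le b_J(t)\le e^{-u_J(t)},\qquad u_J(t)\le e^{|t-t'|/2}u_J(t'). \tag{8}$$

The next lemma says that $H_M$ can violate passivity by more than $20\varepsilon$ only on scales close to those of $\mathcal P$.

**Lemma 5.1.** *If $t_0$ is real and $u_J(t_0)\le\rho_1:=(8L)^{-2}$, then $W\succ0$ at the frequency corresponding to $t_0$.*

*Proof.* Put $T:=4\log(8L)$, so that $\rho_1=e^{-T/2}$. If $p\in\mathcal P$ lies on the axis, then $\vartheta_p=0$, and the identity in (7) gives $1-b_{J,p}(t_0)\ge e^{-|t_0-\tau_p|/2}$. Hence $|t_0-\tau_p|\ge T$. So no $\det W_j$ vanishes in the window $|t-t_0|<T$.

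Suppose that $W$ is not positive definite at $t_0$. By Sylvester's criterion, one of the quotients (6) is negative at $t_0$, and therefore in the whole window. For this $j$, we have $\operatorname{Re}\operatorname{tr}(P_jH_M)<-20\varepsilon$ in the window. Since $Z_M$ is passive, the scalar function $g:=\operatorname{tr}(P_jE)$ satisfies
$$\operatorname{Re}g(t)\ge20\varepsilon\qquad(|t-t_0|<T).$$
By (5), we also have $|g(t)|\le2M$ and $|g(t+i\pi)|\le1.05\varepsilon$ for real $t$.

The zeros of $b_J$ cancel the poles of $g$, so $b_Jg$ is bounded and analytic in the strip. With $w(\zeta):=\exp\big(-\cosh\frac{\zeta-t_0}4\big)$, Cauchy's theorem gives
$$\int_{\mathbb R}(b_Jgw)(t)\,dt=\int_{\mathbb R}(b_Jgw)(t+i\pi)\,dt. \tag{9}$$
From $\cosh x\ge1+x^2/2$ we get
$$\int_{\mathbb R}|w(t+i\pi)|\,dt=4\int_{\mathbb R}e^{-\cosh(x)/\sqrt2}\,dx\le4e^{-1/\sqrt2}\big(2\sqrt2\,\pi\big)^{1/2}<6 .$$
The right-hand side of (9) thus has modulus at most $6.3\varepsilon$.

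On the real line, $w>0$ and $0\le b_J\le1$. For $|t-t_0|\le1$, we have $w\ge\frac13$, and $b_J\ge\frac12$ by (8). The substitution $v=\frac12e^{|t-t_0|/4}$ gives
$$\int_{|t-t_0|\ge T}w(t)\,dt\le8\int_{4L}^\infty e^{-v}\frac{dv}v\le\varepsilon^4 .$$
So the left-hand side of (9) has real part at least $\frac{20}3\varepsilon-2\varepsilon^2>6.5\varepsilon$. This is a contradiction. ∎

### 5.2. Enlargement of the band

Put
$$\mu:=\lceil5L/\rho_1\rceil,\qquad \rho_2:=(4qL\mu)^{-1}.$$
Let $\mathcal A_J$ be the union of those cells of $J$ on which $u_J$ exceeds $\rho_2$ somewhere, and let $\mathcal A:=\bigcap_J\mathcal A_J$. These sets do not depend on $Z$, and $\mathcal A_{-J}=-\mathcal A_J$ by (2).

If the cell $[j,j+1]$ belongs to $\mathcal A_J$, then $u_J(j)\ge\rho_2/2$ by (8). By (7), the number of cells in $\mathcal A_J$ is therefore at most
$$\sum_{j\in\mathbb Z}\min\Big\{1,\frac{2u_J(j)}{\rho_2}\Big\}\le\sum_{p\in\mathcal P}\sum_{j\in\mathbb Z}\min\Big\{1,\frac{8e^{-|j-\tau_p|/2}}{\rho_2}\Big\}\le Cmn\log\frac1{\rho_2}\le C_q\,mn\log L. \tag{10}$$

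**Lemma 5.2.** *Let $M':=81\varepsilon^{-5}$. There is a function $G\in\mathcal S_{M'}$ with $\|G\|_\infty\le9M$ and*
$$\|G(i\omega)-H_M(i\omega)\|\le24\varepsilon\qquad(\omega\notin\mathcal A).$$
*In particular, this inequality holds on $\Omega$.*

*Proof.* Regard all $b_J$ as functions of $s\in\mathbb C_+$, and define
$$\psi:=1-\exp\Big(-\frac1q\sum_J\frac{2b_J^\mu}{1-b_J^\mu}\Big),\qquad G:=(1-\psi)Z_M+\psi H_M+21\varepsilon I_m .$$
Since $\operatorname{Re}\frac{2z}{1-z}\ge-1$ for $|z|<1$, we have $|1-\psi|\le e$ in $\mathbb C_+$. By (2), $\psi$ is real. It vanishes at each pole of $H_M$ in $\mathbb C_+$, at least to the order of that pole. Hence $G$ is real and lies in $\mathcal H_\infty$.

From $G=Z_M-\psi E+21\varepsilon I_m$ and (5), we get $\|G\|_\infty\le9M$, and $\operatorname{He}G\succeq\varepsilon I_m$ on $\Omega$.

At a frequency outside $\Omega$, all $b_J$ lie in $[0,1)$, so $0\le\psi\le1$. We distinguish two cases.

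- If $W\succ0$ at this frequency, then $\psi\operatorname{He}H_M\succeq-20\varepsilon I_m$.
- Otherwise, Lemma 5.1 and (8) give $b_J^\mu\le e^{-\mu\rho_1}\le\varepsilon^5$ for every $J$. Then $\psi\le3\varepsilon^5$, and the same inequality holds because $\|H_M\|_\infty\le\varepsilon^{-2}$.

Thus $\operatorname{He}G\succeq\varepsilon I_m$ on the whole axis. Consequently $G^{\mathsf H}G\preceq81M^2I_m\preceq M'\operatorname{He}G$, which means that $G\in\mathcal S_{M'}$.

It remains to estimate $G-H_M=(1-\psi)E+21\varepsilon I_m$. On $\Omega$, its norm is at most $(1.05e+21)\varepsilon\le24\varepsilon$. At a frequency outside $\Omega\cup\mathcal A$, we have $u_J\le\rho_2$ for some $J$. By (8), $b_J^\mu\ge1-(4qL)^{-1}$, so the corresponding term of the sum in $\psi$ is at least $4qL$. The other terms are non-negative. Hence $0\le1-\psi\le\varepsilon^4$, and the norm is at most $2\varepsilon^2+21\varepsilon\le24\varepsilon$. ∎

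The function $G$ need not be computed. Its existence is enough to make (3) feasible.

**Theorem 5.1.** *Assume (1). Then there is a strictly passive $\widehat Z$ with*
$$\|Z-\widehat Z\|_\Omega\le150\,\varepsilon,\qquad \deg\widehat Z\le C_q\,m^2\,n\log\frac1\varepsilon\,\log\log\frac1\varepsilon .$$
*Its construction does not use $Z$.*

*Proof.* By Lemma 3.1 and (10), there is a filter of order $k\le C_q\,mnL\log L$ with $\varphi\ge1-\varepsilon^7$ on $\Omega$ and $\varphi\le\varepsilon^7$ on $\mathcal A$. Put $F:=\varphi H_M$. For the function $G$ of Lemma 5.2,
$$\|\varphi G-F\|_\infty\le\max\{24\varepsilon,\,10M\varepsilon^7\}=24\varepsilon .$$
Apply Theorem 3.1 with $M'$ in place of $M$ and with $\gamma=24\varepsilon$. The output is strictly passive and has degree at most $2n+7mk$. On $\Omega$ it is within $120\varepsilon+81\varepsilon^2\le124\varepsilon$ of $G$. Since $\|G-H_M\|_\Omega\le24\varepsilon$ and $\|H_M-Z\|_\Omega\le2\varepsilon$, the error bound follows. ∎

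Algorithm 2 collects the steps.

---

**Algorithm 2.** A frequency-limited port-Hamiltonian model from a non-passive fit.

**Input:** a band $\Omega$, a fit $H$, and a number $\varepsilon$ such that (1) holds for some passive $Z$.

1. Form $H_M$ with $M=\varepsilon^{-2}$, and compute the list $\mathcal P$.
2. For each component $J$, determine the cells in $\mathcal A_J$.
3. Form the filter $\varphi$ of Lemma 3.1 with $\eta=\varepsilon^7$.
4. Run Algorithm 1 with the input $(\varphi H_M,\ \varphi,\ 81\varepsilon^{-5},\ 24\varepsilon)$.
5. Transform the result to normalized port-Hamiltonian form as in [1, Section 3].

**Output:** a port-Hamiltonian model satisfying the bounds of Theorem 5.1.

---

**Remark 5.1.** Theorems 4.1 and 5.1 also apply to scattering data. If $S\in\mathcal H_\infty$ is real and contractive, then $Z=\frac13\left[\begin{smallmatrix}I_m&2S\\0&I_m\end{smallmatrix}\right]$ is passive with $\|Z\|_\infty\le1$, and a fit of $S$ gives a fit of $Z$ of the same degree. Given $\widehat Z$, let $\widehat S$ be the upper right block of $I_{2m}-2(3\widehat Z+I_{2m})^{-1}$. It is stable and contractive, its degree is at most $\deg\widehat Z$, and $\|S-\widehat S\|\le6\|Z-\widehat Z\|$ at each frequency.

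## 6. Analytical Examples and Lower Bounds

In this section, $\Omega=[-1,1]$, $y=(s+i)/(s-i)$ and $\zeta=\log y$. We construct fits that lie at the Bode–Fano limit [10, 11] on many frequency scales at once. On each such scale, the difference between the fit and an accurate passive model must be much larger outside the band than inside it. This forces the degree to be large.

### 6.1. A resistor with negative reactive elements

For a large parameter $\lambda$ and real $t$, let
$$Z_\lambda:=\frac{1+e^{i\lambda\zeta/\pi}}{1-e^{i\lambda\zeta/\pi}},\qquad f_t:=\frac{\pi i}\lambda\coth\frac{\zeta-t}2=\frac{\pi i}\lambda\,\frac{y+e^t}{y-e^t}.$$
The exponential has modulus less than one in $\mathbb C_+$ and modulus $e^{-\lambda}$ on the band. Hence $Z_\lambda$ is passive and $\|Z_\lambda-1\|_\Omega\le3e^{-\lambda}$.

Each $f_t$ has degree one, has positive real part in $\mathbb C_+$, and is imaginary on the axis. We have $f_{-t}(\bar s)=\overline{f_t(s)}$, and on the band
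$$f_t=\frac{\pi i}\lambda\tanh\frac{\log|y|-t}2. \tag{11}$$

At each point $\zeta=t$ of the lattice $(2\pi^2/\lambda)\mathbb Z$, both $Z_\lambda$ and $f_t$ have a simple pole with residue $2\pi i/\lambda$. Subtracting $f_t$ from $Z_\lambda$ thus removes one atom from the positive measure in the Herglotz representation of $Z_\lambda$, and leaves the real part non-negative.

Let $\mathcal T_-\subset(2\pi^2/\lambda)\mathbb Z$ and $\mathcal T_+\subset\mathbb R$ be finite sets, symmetric about zero, and put
$$H^0:=1-\sum_{t\in\mathcal T_-}f_t+\sum_{t\in\mathcal T_+}f_t,\qquad Z^0:=Z_\lambda-1+H^0. \tag{12}$$
Then $H^0$ is real rational, $Z^0$ is passive, and $\|Z^0-H^0\|_\Omega\le3e^{-\lambda}$. The simplest case, $\mathcal T_-=\{0\}$ and $\mathcal T_+=\emptyset$, gives $H^0(s)=1-\pi s/\lambda$, a resistor in series with a negative inductor.

### 6.2. Two inequalities

The first lemma is a local consequence of the Bode–Fano inequality, whose short derivation we include. Complex coefficients are allowed in both lemmas.

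**Lemma 6.1.** *Let $K\ge1$, let $\lambda$ be sufficiently large in terms of $K$, and let $3\le T\le\log\lambda$. Let $G$ be an $m\times m$ rational function, analytic in $\mathbb C_+$, with $\operatorname{He}(G-f_tI_m)\succeq0$ there. Suppose that*
$$\|G-I_m\|\le Ke^{-\lambda}\quad\text{at } y=-e^{t+x},\ |x|\le T .$$
*Then $|\det(G-I_m)|\ge e^{-m\lambda/2}$ at $y=e^{t+x}$, for all $x$ in a subset of $[-T/2,T/2]$ of measure at least $T/2$.*

*Proof.* Put $y_0:=e^t$ and $\sigma:=\det\big(I_m-2(G+I_m)^{-1}\big)$. In the upper half of the $y$-plane, $\sigma$ is analytic and satisfies $|\sigma|\le1$ and $|\sigma|\le|\det(G-I_m)|$.

At $y=y_0+iv$ we have $\operatorname{Re}f_t=2\pi y_0/(\lambda v)$, and hence $\|(G+I_m)^{-1}\|\le\lambda v/(2\pi y_0)$. For small $v>0$, the Poisson inequality for $\log|\sigma|$ gives
$$\frac1\pi\int_{\mathbb R}\log\frac1{|\sigma(y)|}\,\frac{v\,dy}{(y-y_0)^2+v^2}\le\log\frac1{|\sigma(y_0+iv)|}\le-m\log\Big(1-\frac{\lambda v}{\pi y_0}\Big).$$
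Multiplying by $\pi y_0/v$ and letting $v\to0$, we obtain
$$\int_{\mathbb R}\log\frac1{|\sigma(y)|}\,\frac{y_0\,dy}{(y-y_0)^2}\le m\lambda. \tag{13}$$

The points $y=-e^{t+x}$ with $|x|\le T$ carry the weight $\tanh(T/2)\ge1-2e^{-T}$, and $\log(1/|\sigma|)\ge m(\lambda-\log K)$ there. So the part of (13) over $y>0$ is at most $m(\log K+2\lambda e^{-T})$.

For $y=e^{t+x}$ with $|x|\le T/2$, the weight is $dx/(4\sinh^2\frac x2)\ge e^{-T/2}dx$. The set of such $x$ with $|\sigma|<e^{-m\lambda/2}$ therefore has measure at most
$$\frac{2e^{T/2}}\lambda\big(\log K+2\lambda e^{-T}\big)\le\frac{2\log K}{\sqrt\lambda}+4e^{-3/2}\le\frac32\le\frac T2 .\qquad∎$$

The second lemma is a form of an inequality of Newman [14].

**Lemma 6.2.** *If $h\not\equiv0$ is a scalar rational function of $y$, then*
$$\int_0^\infty\left|\log\left|\frac{h(y)}{h(-y)}\right|\right|\frac{dy}y\le\pi^2\deg h .$$

*Proof.* Factor $h$ into linear factors. There are at most $2\deg h$ finite non-zero zeros and poles $p$, and each contributes at most
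$$\int_0^\infty\log\frac{y+|p|}{\big|y-|p|\big|}\,\frac{dy}y=\frac{\pi^2}2 .\qquad∎$$

### 6.3. Lower bounds for the order

**Theorem 6.1.** *Let $\Omega=[-1,1]$. There is an absolute constant $c>0$ such that, for each $\kappa\ge1$, the following holds for all $\varepsilon\le\varepsilon_0(\kappa)$ and all $m\ge1$.*

(a) *For every $n\ge1$, there are a strictly passive $Z$ and an asymptotically stable $H$ satisfying (1) such that every passive rational $\widehat Z$ with $\|Z-\widehat Z\|_\Omega\le\kappa\varepsilon$ has*
$$\deg\widehat Z\ge c\,n\log\frac1\varepsilon\,\log\log\frac1\varepsilon .$$

(b) *Let $\varepsilon\le\delta\le\frac1{12}$ and $n\ge m\big(1+4\log(1/\delta)/\log L\big)$. There are a strictly passive $Z$ and an asymptotically stable $H$ satisfying (1) such that every passive rational $\widehat Z$ with $\|Z-\widehat Z\|_{\Omega_\delta}\le\kappa\varepsilon$ has*
$$\deg\widehat Z\ge c\,m\log\frac1\varepsilon\,\log\frac1\delta .$$

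*Proof.* Define $\lambda$ by $e^{-\lambda}=\varepsilon/151$. In both parts we choose a scalar pair (12) with $\|H^0-1\|_\Omega\le\frac12$, so that $\|Z^0\|_\Omega\le2$.

*Reduction to the pair (12).* All poles of $H^0$ lie on the axis, outside the band. For small $\tau>0$, the function
$$H(s):=\tfrac14H^0\Big(\frac{s+\tau}{1+\tau s}\Big)$$
is therefore proper and asymptotically stable, has the same degree as $H^0$, and satisfies $\|Z^0/4-H\|_\Omega\le e^{-\lambda}$. Theorem 5.1 provides a strictly passive $Z$ with $\|Z-Z^0/4\|_\Omega\le150e^{-\lambda}$. Then $\|Z\|_\Omega\le1$ and $\|Z-H\|_\Omega\le\varepsilon$.

In (a), we extend $Z$ and $H$ by the diagonal block $\frac12I_{m-1}$. Passing to the $(1,1)$ entry of $\widehat Z$ reduces the claim to $m=1$. In (b), we use $ZI_m$ and $HI_m$.

In either case, $U:=4\widehat Z$ is passive, and on the band in question
$$\|U-H^0I_m\|\le Ke^{-\lambda},\qquad K:=604(\kappa+1). \tag{14}$$
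It remains to choose $\mathcal T_\pm$ and to bound $\deg U$ from below.

*Part (a).* Let $l:=\lfloor(n-1)/4\rfloor$ and $T:=\log\lambda$, and let $\Delta\ge2\lambda$ be a multiple of $2\pi^2/\lambda$. Among the points $j\Delta$ with $|j|\le2l$, put those with even $j$ in $\mathcal T_-$ and those with odd $j$ in $\mathcal T_+$. Then $\deg H^0\le n$, and $\mathcal T_-$ has $2l+1\ge n/4$ elements. The hyperbolic tangent in (11) is monotone in $t$, so the alternating sum in (12) satisfies $\|H^0-1\|_\Omega\le\pi/\lambda$.

Fix $t\in\mathcal T_-$ and consider the region $|\operatorname{Re}\zeta-t|\le T$. There, every other term $f_{t'}$ differs from one of the constants $\pm\pi i/\lambda$ by at most $4\pi e^{-|t-t'|}$. Summing over $t'$, we find a real constant $c_t$ such that
$$|H^0-(1-f_t+ic_t)|\le e^{-\lambda}\qquad(|\operatorname{Re}\zeta-t|\le T).$$
Thus, for $G:=U+f_t-ic_t$, the function $G-1$ is within $e^{-\lambda}$ of $h:=U-H^0$ in this region. By (14), Lemma 6.1 applies with $K+1$ in place of $K$. It gives a set of $x\in[-T/2,T/2]$, of measure at least $T/2$, on which
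$$|h(e^{t+x})|\ge\tfrac12e^{-\lambda/2},\qquad |h(-e^{t+x})|\le Ke^{-\lambda},$$
where $h$ is regarded as a function of $y$.

The regions for different $t$ are disjoint. Lemma 6.2 therefore yields
$$\pi^2(\deg U+n)\ge\frac n4\cdot\frac{\log\lambda}2\cdot\Big(\frac\lambda2-\log(2K)\Big).$$
Since $\lambda\ge L$, this proves (a) for large $\lambda$.

*Part (b).* The band $\Omega_\delta$ corresponds to $y<0$ with $\big|\log|y|\big|\le T_\delta:=\log\frac{2-\delta}\delta$. Our assumptions give $3\le T_\delta\le\lambda$ and $\log(1/\delta)\le T_\delta\le2\log(1/\delta)$.

Let $T:=\min\{T_\delta,\log\lambda\}$, and choose a multiple $\Delta$ of $2\pi^2/\lambda$ in $[T,2T]$. Take $\mathcal T_+=\emptyset$, and let $\mathcal T_-$ consist of the multiples of $\Delta$ of modulus at most $T_\delta-T$. The number $\nu$ of these points satisfies
$$\frac{T_\delta}{4T}\le\nu\le\max\Big\{1,\frac{2T_\delta}{\log\lambda}\Big\}.$$
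Hence $\deg(H^0I_m)=m\nu\le n$, and $\|H^0-1\|_\Omega\le\pi\nu/\lambda\le\frac12$ for large $\lambda$.

Put $G:=U+\sum_{t\in\mathcal T_-}f_tI_m$, so that $G-I_m=U-H^0I_m$. By (14), Lemma 6.1 applies at every $t\in\mathcal T_-$. The intervals $[t-T/2,t+T/2]$ have disjoint interiors, and $h:=\det(G-I_m)$ is bounded by $(Ke^{-\lambda})^m$ on $\Omega_\delta$. Lemma 6.2 gives
$$\pi^2(\deg U+m\nu)\ge\nu\cdot\frac T2\cdot m\Big(\frac\lambda2-\log K\Big).$$
As $\nu T\ge\frac14\log(1/\delta)$, this proves (b) for large $\lambda$. ∎

Combining Theorems 5.1 and 6.1(a), we obtain the answer to the question of the introduction.

**Corollary 6.1.** *Let $\Omega=[-1,1]$, $\kappa\ge150$ and $\varepsilon\le\varepsilon_0(\kappa)$. Let $n_{\rm pH}$ be the least number such that, for every $m\times m$ pair $Z,H$ satisfying (1), some port-Hamiltonian model with at most $n_{\rm pH}$ states approximates $Z$ on $\Omega$ within $\kappa\varepsilon$. Then, for all $m,n\ge1$,*
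$$c\,n\log\frac1\varepsilon\log\log\frac1\varepsilon\ \le\ n_{\rm pH}\ \le\ C\,m^2n\log\frac1\varepsilon\log\log\frac1\varepsilon .$$

**Remark 6.1.** Under the assumptions of Theorem 6.1(b), and if also $n\le\min\{1/\varepsilon,\ mL\log(1/\delta)\}$, the upper bound of Theorem 4.1 and the lower bound agree up to an absolute constant factor. In this range, the dependence on the number of ports, the accuracy and the guard width is optimal.

## 7. Conclusions

We have shown that a uniformly accurate rational fit of a passive system on a band can be converted into a port-Hamiltonian model of comparable accuracy, with an a priori bound on its order. The conversion needs one semidefinite feasibility problem. For a low-pass band, a fixed number of ports and small $\varepsilon$, the worst-case increase of the order is by a factor proportional to $\log\frac1\varepsilon\log\log\frac1\varepsilon$. If the fit remains valid slightly beyond the band of interest, the increase is only additive.

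Our results take the uniform error bound in (1) as given. They do not address how to certify it from finitely many samples, nor the numerical conditioning of the algorithms. It also remains open whether the factor $m^2$ in Theorem 5.1 can be removed, and how the order grows when the error factor is required to be close to one.
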